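# On the Training and Cross-Validation Curves of Kernel Ridge Regression under Power-law Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Gaussian design, the test error of kernel ridge regression can be read off the training set, because it agrees with the generalized cross-validation (GCV) score. Li, Zhang and Lin showed that Gaussian design predicts the right test error exponents for realistic kernels with eigenvalues $i^{-\beta}$, down to the ridge $n^{-\beta}$. We ask whether it also predicts what happens on the training set. For Sobolev kernels in dimension $d$, we find the order of every eigenvalue of the kernel matrix and derive the training and GCV curves. For well-specified targets, GCV has the order of the test error (up to logarithms) at every ridge and noise level if and only if $d\ge4$ or $\beta\le3/2$. Otherwise it is wrong by a power of $n$, and errors in both directions occur. Nevertheless, its minimizer attains the best rate on the learning curve in every dimension and at every noise level, with no lower cutoff on the ridge.

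## 1 Introduction

The learning curve of kernel ridge regression (KRR) gives the order of the excess risk for the ridge $\lambda\asymp n^{-\theta}$. Its exponents were first computed under the Gaussian design assumption (Cui et al., 2021). Li, Zhang and Lin (2023), hereafter LZL, proved them without that assumption for $\theta<\beta$, and gave one-sided bounds in the nearly interpolating regime $\theta\ge\beta$.

Gaussian design makes two further predictions. For $\theta\ge\beta$ and noise variance $\sigma^2$, the training error should have order $\sigma^2n^{-2(\theta-\beta)}$. Moreover, the GCV score, which is a rescaled training error, should reproduce the entire test error curve (Jacot et al., 2020; Wei et al., 2022). The second prediction is what makes the learning curve observable. It is therefore natural to ask how nearly KRR interpolates when $\theta>\beta$, and whether its training residuals still reveal its test error.

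### 1.1 Our contributions

The answer depends on a quantity that the population spectrum does not determine. For a Sobolev kernel in dimension $d$, put
$$
\alpha=\max\Big(\frac1{\beta-1},\frac d2\Big),\qquad \omega=\min\Big(\theta-\beta,\frac1\alpha\Big).
$$
For constant noise and $\theta\ge\beta$ we show that, up to logarithms,
$$
\text{training error}\asymp\sigma^2n^{-2(\theta-\beta)+(2-\alpha)_+\omega},\qquad 
\mathrm{GCV}\asymp\sigma^2n^{\min(\alpha,2-\alpha)_+\omega}.
$$
In more detail:

- We determine the whole spectrum of the kernel matrix up to logarithms (Theorem 3.1). For smooth kernels, this improves the classical bound on the smallest eigenvalue by a power of $n$.
- We obtain the training and GCV curves (Theorems 3.2 and 3.3). The bounds match except when $d=1$, $\beta>2$ and the noise is very small.
- We characterize when GCV follows the test error (Corollary 3.5).
- We prove that GCV selects a rate-optimal ridge even when it does not follow the test error (Theorem 3.4).

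### 1.2 Related works

GCV is due to Craven and Wahba (1979). K.-C. Li (1986) proved its asymptotic optimality for the in-sample loss at a fixed noise level. Its accuracy as an estimate of the test error has been established under Gaussian design (Jacot et al., 2020), in proportional asymptotics (Patil et al., 2021), under a local Marchenko–Pastur law (Wei et al., 2022), and under concentration assumptions on the eigenfunctions (Misiakiewicz and Saeed, 2024). Some of these results include $\lambda=0$. Patil et al. (2024) showed that GCV can be inconsistent for gradient descent. The failure found here concerns KRR itself.

Wang et al. (2024) studied the training error of near-interpolators in a random matrix model. For the test error at small ridge, see Tomasini et al. (2022), Barzilai and Shamir (2024) and Long et al. (2024).

The standard lower bound on the smallest eigenvalue of a kernel matrix uses the separation distance of the points (Schaback, 1995). Our refinement adapts the localized Lagrange polynomials used for Fourier matrices with clustered nodes (Li and Liao, 2021).

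**Notations.** Constants $c,C$, and those implied by $\asymp$, do not depend on $n$ or $\sigma$. We take $n$ large. We write $a_n=\tilde O_{\mathbb P}(b_n)$ if $\mathbb P(a_n\le b_n\log^A n)\to1$ for some constant $A$, and define $\tilde\Omega_{\mathbb P}$ and $\tilde\Theta_{\mathbb P}$ likewise. "Uniformly" means that one event and one $A$ serve all values of the parameter. We put $\|u\|_n^2=\frac1n\sum_iu(x_i)^2$, and $|v|$ is the Euclidean norm.

## 2 Preliminaries

Let $X=(x_1,\dots,x_n)$ be i.i.d. from $\mu$, with labels $\mathbf y$ and regression function $f$. Let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$. Put $K=(k(x_i,x_j))_{i,j}$ and $G=K/n$, and let $\hat\lambda_1\ge\dots\ge\hat\lambda_n$ be the eigenvalues of $G$. The KRR estimator is
$$
\hat f_\lambda(x)=k(x,X)(K+n\lambda)^{-1}\mathbf y .
$$
With $S_p(\lambda)=\frac1n\operatorname{tr}(G+\lambda)^{-p}$, define
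$$
\mathrm{Train}(\lambda)=\frac1n\sum_i\big(y_i-\hat f_\lambda(x_i)\big)^2,\qquad
\mathrm{GCV}(\lambda)=\frac{\mathrm{Train}(\lambda)}{(\lambda S_1)^2}=\frac{|(G+\lambda)^{-1}\mathbf y|^2}{nS_1^2}.
$$
The last expression also defines $\mathrm{GCV}(0)$. The test error is $\mathrm{Test}(\lambda)=\sigma^2+\|\hat f_\lambda-f\|_{L^2}^2$, where $L^2=L^2(\mu)$. A bar denotes expectation given $X$, and a subscript $0$ denotes the value for noiseless labels.

### 2.1 The kernel and the integral operator

**Assumption 1 (Sobolev kernel).** The input space $\mathcal X\subset\mathbb R^d$ is the closure of a bounded Lipschitz domain, on which $\mu$ has a density bounded above and away from zero. Moreover, $\mathcal H=H^m(\mathcal X)$ with equivalent norms, where $m=\nu+d/2$ and $\nu>0$.

This covers the Matérn kernels, including the Laplace kernel ($\nu=1/2$). Define self-adjoint operators on $\mathcal H$ by $\langle Tu,u\rangle_{\mathcal H}=\|u\|_{L^2}^2$ and $\langle T_Xu,u\rangle_{\mathcal H}=\|u\|_n^2$. Then $T_X$ and $G$ have the same nonzero eigenvalues. The integral operator $T$ has $L^2$-orthonormal eigenfunctions $e_i$ and eigenvalues $\lambda_i\asymp i^{-\beta}$, where $\beta=2m/d$ (see Fischer and Steinwart, 2020).

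### 2.2 The edge index

Put $\gamma=\min(\nu,1)$. We call
$$
\alpha=\frac d{2\gamma}=\max\Big(\frac1{\beta-1},\frac d2\Big)
$$
the *edge index*. It is unrelated to the embedding index of LZL. Always $\alpha\ge1/2$, and $\alpha<1$ holds exactly when $d=1$ and $\beta>2$.

## 3 Main Results

We use the source condition of LZL and let the noise level vary with $n$.

**Assumption 2 (Source condition).** For some $s>0$, we have $f=\sum_ia_i\lambda_i^{s/2}i^{-1/2}e_i$ with $c\le|a_i|\le C$. We put $\tilde s=\min(s,2)$.

**Assumption 3 (Noise).** The errors $y_i-f(x_i)$ are i.i.d. $N(0,\sigma^2)$ and independent of $X$, where $\sigma=\sigma_n\in[0,1]$ is an arbitrary sequence.

All the results rest on the following description of the spectrum.

**Theorem 3.1.** Under Assumption 1, uniformly in $1\le j\le n$,
$$
\hat\lambda_j=\tilde\Theta_{\mathbb P}\bigg(j^{-\beta}\Big(\frac{n+1-j}{n}\Big)^{1/\alpha}\bigg).
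$$

In particular, $\lambda_{\min}(K)=\tilde\Theta_{\mathbb P}(n^{-2(\nu+\gamma)/d})$. The separation distance gives the lower bound $n^{-4\nu/d}$, which therefore has the right exponent only for $\nu\le1$.

Below, $\lambda\asymp n^{-\theta}$ with $\theta\in(0,\infty]$, and $\theta=\infty$ means $\lambda=0$. Statements about the training error are for finite $\theta$. For $\theta\ge\beta$ we put $\omega=\min(\theta-\beta,1/\alpha)$.

### 3.1 Noisy case

**Theorem 3.2.** Let Assumptions 1–3 hold with $s>1$. If $\theta<\beta$, then $\overline{\mathrm{Train}}/\overline{\mathrm{GCV}}\to1$ and
$$
\overline{\mathrm{GCV}}-\sigma^2=\tilde\Theta_{\mathbb P}\big(n^{-\tilde s\theta}+\sigma^2n^{-(1-\theta/\beta)}\big).
$$
If $\theta\ge\beta$, then
$$
\begin{aligned}
\overline{\mathrm{Train}}&=\mathrm{Train}_0+\tilde\Theta_{\mathbb P}\big(\sigma^2n^{-2(\theta-\beta)+(2-\alpha)_+\omega}\big),\\
\overline{\mathrm{GCV}}&=\mathrm{GCV}_0+\tilde\Theta_{\mathbb P}\big(\sigma^2n^{\min(\alpha,2-\alpha)_+\omega}\big).
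\end{aligned}
$$
The terms $\mathrm{Train}_0$ and $\mathrm{GCV}_0$ can be dropped if $\sigma^2\ge n^{-\tilde s\beta}$.

The first rate is the excess risk rate in Theorem 3.2 of LZL. When $\alpha<2$, there is a second transition at $\theta=\beta+1/\alpha$. Between the two transitions, the noise contributes $\sigma^2n^{-\alpha(\theta-\beta)}$ to the training error, which is polynomially more than Gaussian design predicts.

### 3.2 Noiseless case

**Theorem 3.3.** Let Assumptions 1 and 2 hold with $s>1$. Let $\theta\ge\beta$ and $\zeta=(1-\alpha)_+\omega$. Then
$$
\begin{aligned}
\mathrm{Train}_0&=\tilde\Omega_{\mathbb P}\big(n^{-\tilde s\beta-2(\theta-\beta)}\big),&\mathrm{Train}_0&=\tilde O_{\mathbb P}\big(n^{-\tilde s\beta-2(\theta-\beta)+\zeta}\big),\\
\mathrm{GCV}_0&=\tilde\Omega_{\mathbb P}\big(n^{-\tilde s\beta-2\zeta}\big),&\mathrm{GCV}_0&=\tilde O_{\mathbb P}\big(n^{-\tilde s\beta-\zeta}\big).
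\end{aligned}
$$
The bounds match when $\alpha\ge1$, in particular whenever $d\ge2$.

### 3.3 Choosing the ridge

The lowest point of the learning curve of LZL has order
$$
r_n=(\sigma^2/n)^{\frac{\tilde s\beta}{\tilde s\beta+1}}+n^{-\tilde s\beta}.
$$

**Theorem 3.4.** Let Assumptions 1–3 hold, and suppose that $s>1$ or $\alpha\ge1$. If $\lambda_{\rm gcv}$ minimizes $\mathrm{GCV}$ over $[0,1]$, then
$$
\|\hat f_{\lambda_{\rm gcv}}-f\|_{L^2}^2=\tilde O_{\mathbb P}(r_n).
$$

The rule uses no knowledge of $s$, $\beta$ or $\sigma$. For $d\ge2$, the theorem also covers all misspecified targets.

### 3.4 Discussion

**Corollary 3.5.** Let Assumptions 1–3 hold with $s>1$. The ratio $\overline{\mathrm{GCV}}/\overline{\mathrm{Test}}$ is $\tilde\Theta_{\mathbb P}(1)$ for every $\theta$ and every noise sequence if and only if $\alpha\ge2$, that is, $d\ge4$ or $\beta\le3/2$. More precisely, for every $\theta>\beta$:

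- if $1/2<\alpha<2$ and $\sigma>0$ is constant, the ratio is $\tilde\Omega_{\mathbb P}(n^{\min(2\alpha-1,\,2-\alpha)\omega})$;
- if $\alpha<1$ and $\sigma=0$, the ratio is $\tilde O_{\mathbb P}(n^{-(1-\alpha)\omega})$.

No formula in the population eigenvalues and target coefficients alone can give the training or GCV curve. Indeed, replacing each $\lambda_i$ by $i^{-\beta}$ in the Mercer expansion preserves Assumption 1. So the following four problems can all have $\lambda_i=i^{-2}$, the same coefficients with $s>1$, and $\sigma=1$. Orders are up to logarithms.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ |
|---|---|---|---|---|
| $\overline{\mathrm{Test}}(0)$ | $1$ | $1$ | $1$ | $1$ |
| $\overline{\mathrm{GCV}}(0)$ | $n$ | $n$ | $n^{1/3}$ | $1$ |
| $\overline{\mathrm{Train}}(n^{-5/2})$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-3/4}$ | $n^{-1}$ |

## 4 Proof sketch

This section states the main lemmas and deduces the curves from them. Full proofs are in Appendix A. Let $\mathbf f=(f(x_i))_i$ and $U(\lambda)=\frac1n|(G+\lambda)^{-1}\mathbf f|^2$. Then
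$$
\overline{\mathrm{Train}}=\lambda^2(U+\sigma^2S_2),\qquad \overline{\mathrm{GCV}}=(U+\sigma^2S_2)/S_1^2. \tag{1}
$$
Put $\lambda_0=(C_0\log n/n)^\beta$ with $C_0$ large. By Lemma B.3, the event
$$
\mathcal G=\big\{\tfrac12(T+\lambda_0)\preceq T_X+\lambda_0\preceq2(T+\lambda_0)\big\}
$$
has probability tending to one. For $\lambda\le\lambda_0$, put $\varepsilon=\min\{1,\max(n^\beta\lambda,n^{-1/\alpha})\}$. Thus $\varepsilon\asymp n^{-\omega}$ when $\theta\ge\beta$.

### 4.1 The noisy case

Let $h=n^{-1/d}$ and $q=\lceil\nu\rceil$. Let $r_{ij}$ be the distance from $x_i$ to its $j$-th nearest neighbour, divided by $h$ and capped at $1$. Put $W_i=\prod_{j\le q}r_{ij}^{-2\gamma}\ge1$.

**Lemma 4.1.** For any distinct points of $\mathcal X$, we have $G^{-1}\preceq Cn^\beta\operatorname{diag}(W_1,\dots,W_n)$.

This gives the lower bounds in Theorem 3.1. For the upper bounds, about $nt^d$ pairs of points lie at distance at most $th$, and each typical such pair creates an eigenvalue of size at most about $n^{-\beta}t^{2\gamma}$. Summing over the spectrum gives the noise terms in (1).

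**Lemma 4.2.** (a) On $\mathcal G$, uniformly in $\lambda\in[\lambda_0,1]$, we have $\lambda S_1=1-o(1)$ and $S_2/S_1^2-1\asymp\lambda^{-1/\beta}/n$.

(b) For $p=1,2$, uniformly in $\lambda\in[0,\lambda_0]$, we have $S_p=\tilde\Theta_{\mathbb P}(n^{p\beta}\varepsilon^{-(p-\alpha)_+})$.

### 4.2 The noiseless case

**Lemma 4.3.** Let $s>1$. (a) Uniformly in $\lambda\in[\lambda_0,1]$, we have $\lambda^2U=\tilde\Theta_{\mathbb P}(\lambda^{\tilde s})$.

(b) For any deterministic sequence $\lambda\in[0,\lambda_0]$,
$$
U=\tilde\Omega_{\mathbb P}\big(n^{(2-\tilde s)\beta}\big),\qquad U=\tilde O_{\mathbb P}\big(n^{(2-\tilde s)\beta}\varepsilon^{-(1-\alpha)_+}\big).
$$

The upper bound in (b) needs more than eigenvalues, since $\mathbf f$ might align with the last eigenvectors. To rule this out, we delete a whole cluster of points, fit the rest, and repair the fit locally. The residual being repaired is independent of the cluster.

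For the comparison with the test error, let $\tilde f_\lambda=\mathbb E(\hat f_\lambda\mid X)$.

**Lemma 4.4.** The following hold uniformly in $\lambda\in[0,1]$.

(a) If $s>1$, then $\|\tilde f_\lambda-f\|_{L^2}^2=\tilde\Theta_{\mathbb P}(\max(\lambda,n^{-\beta})^{\tilde s})$.

(b) Both $\|\hat f_\lambda-\tilde f_\lambda\|_{L^2}^2$ and its expectation given $X$ are $\tilde O_{\mathbb P}(\sigma^2\lambda^{-1/\beta}/n)$ for $\lambda\ge\lambda_0$, and $\tilde O_{\mathbb P}(\sigma^2\varepsilon^{-(1-\alpha)_+})$ for $\lambda\le\lambda_0$.

*Proof of Theorems 3.2 and 3.3 and Corollary 3.5.* The theorems follow by inserting Lemmas 4.2 and 4.3 into (1), since
$$
(2-\alpha)_+-2(1-\alpha)_+=\min(\alpha,2-\alpha)_+ .
$$
If $\alpha\ge2$, these theorems and Lemma 4.4 show that $\overline{\mathrm{GCV}}$ and $\overline{\mathrm{Test}}$ are both $\tilde\Theta_{\mathbb P}(\sigma^2+n^{-\tilde s\min(\theta,\beta)})$. For $\theta>\beta$, Lemma 4.4 gives $\overline{\mathrm{Test}}=\tilde O_{\mathbb P}(n^{(1-\alpha)_+\omega})$ when $\sigma$ is constant, and $\overline{\mathrm{Test}}=\tilde\Theta_{\mathbb P}(n^{-\tilde s\beta})$ when $\sigma=0$. Dividing gives the two cases of the corollary, which together cover every $\alpha<2$. ∎

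## 5 A toy model

The model in the experiments of LZL gives an independent check of the exponent. Take $k(x,y)=\min(x,y)$ with uniform inputs on $[0,1]$, so that $d=1$ and $\beta=2$. Let $f=0$ and let $\sigma>0$ be constant. The interpolant is piecewise linear and $\int_0^1(t^2+(1-t)^2)\,dt=2/3$. Hence $\overline{\mathrm{Test}}(0)\to\frac53\sigma^2$ in probability.

Order the points, and let $\delta_i=x_i-x_{i-1}$ with $x_0=0$. Then $v^\top K^{-1}v=\sum_i(v_i-v_{i-1})^2/\delta_i$ with $v_0=0$, so
$$
\operatorname{tr}K^{-1}=\delta_1^{-1}+2\sum_{i\ge2}\delta_i^{-1},\qquad
\operatorname{tr}K^{-2}=\delta_1^{-2}+4\sum_{i\ge2}\delta_i^{-2}+2\sum_{i<n}(\delta_i\delta_{i+1})^{-1}.
$$
The quantity $\overline{\mathrm{GCV}}(0)=n\sigma^2\operatorname{tr}K^{-2}/(\operatorname{tr}K^{-1})^2$ is scale invariant, so we may replace the $\delta_i$ by i.i.d. standard exponentials. Then:

- $\sum_i\delta_i^{-1}/(n\log n)\to1$ in probability, by the truncated weak law;
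- the cross term is $O_{\mathbb P}(n^{3/2})$, because its summands have a finite moment of order $2/3$;
- the Laplace transform of $n^{-2}\sum_i\delta_i^{-2}$ tends to $\exp\big(-\int_0^\infty(1-e^{-t/x^2})\,dx\big)=e^{-\sqrt{\pi t}}$.

Therefore, with $Z$ standard normal,
$$
\frac{\log^2n}{n\sigma^2}\,\overline{\mathrm{GCV}}(0)\ \xrightarrow{\ d\ }\ \frac{\pi}{2Z^2}.
$$

## 6 Conclusion

Below the ridge $n^{-\beta}$, the training residuals of KRR depend on close pairs of inputs through the edge index. When $d\le3$ and $\beta>3/2$, these pairs make GCV misreport the test error by a power of $n$. They do not prevent it from choosing a good ridge.

We have not tracked logarithmic factors. For $d=1$ and $\beta>2$, we have not determined the exact noiseless exponents, nor whether GCV selection is optimal when $s\le1$.

## A Detailed proofs

We use the norms $\|\cdot\|_{(r)}$ and the standard facts collected in Appendix B. On $\mathcal G$,
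$$
\|u\|_{L^2}^2\le2\|u\|_n^2+2\lambda_0\|u\|_{\mathcal H}^2\quad(u\in\mathcal H),\qquad \hat\lambda_j\ge(\lambda_j-\lambda_0)/2. \tag{2}
$$

### A.1 The spectrum

*Proof of Lemma 4.1.* Let $l=0$ if $\nu\le1$, and $l=q$ otherwise. Put $\rho_i=hr_{i,l+1}$ and $N_i=\{j\ne i:|x_j-x_i|<\rho_i\}$, so that $|N_i|\le l$. Fix a smooth $\chi$ supported in the open ball of radius $1/2$, with $\chi(0)=1$. Define
$$
u_i(x)=\chi\Big(\frac{x-x_i}{\rho_i}\Big)\prod_{j\in N_i}\Big(1-\frac{\langle x-x_i,\,x_j-x_i\rangle}{|x_j-x_i|^2}\Big).
$$
Then $u_i(x_j)=\mathbf 1_{\{i=j\}}$, so $K$ is invertible. In the variable $(x-x_i)/\rho_i$, the $j$-th factor is affine with coefficients bounded by $\rho_i/|x_j-x_i|$. By scaling,
$$
\|u_i\|_{(1)}^2\le C\rho_i^{-2\nu}\prod_{j\in N_i}\frac{\rho_i^2}{|x_j-x_i|^2}
=Ch^{-2\nu}r_{i,l+1}^{2l-2\nu}\prod_{j\le l}r_{ij}^{-2}\le Ch^{-2\nu}W_i .
$$

If several supports share a point, choose among them the index $i$ with the largest $\rho_i$. All the other indices then belong to $N_i$. So each point lies in at most $l+1$ supports.

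Finally, $v^\top K^{-1}v$ is the least squared $\mathcal H$-norm of an interpolant of $v$. By Lemma B.1(a),
$$
v^\top K^{-1}v\le C\Big\|\sum_iv_iu_i\Big\|_{(1)}^2\le Ch^{-2\nu}\sum_iW_iv_i^2 .
$$
The lemma follows because $nh^{-2\nu}=n^\beta$. ∎

Put $\alpha_n=\alpha-1/\log n$ and $\Phi(x)=(|x|/h)^{-2\gamma\alpha_n}\mathbf 1_{\{|x|<h\}}$. Since $d-2\gamma\alpha_n=2\gamma/\log n$,
$$
W_i^{\alpha_n}\le\sum_{J\not\ni i,\ |J|\le q}\ \prod_{j\in J}\Phi(x_j-x_i),\qquad \sup_x\int\Phi(y-x)\,d\mu(y)\le\frac{C\log n}{n}. \tag{3}
$$
The sum is over subsets $J$ of $[n]=\{1,\dots,n\}$, including the empty set. In particular, $\mathbb EW_i^{\alpha_n}\le C\log^qn$.

*Proof of Theorem 3.1.* Write $i=n+1-j$.

*Lower bound.* By Markov's inequality, $\sum_lW_l^{\alpha_n}=\tilde O_{\mathbb P}(n)$. Since $1/\alpha_n-1/\alpha=O(1/\log n)$, the $i$-th largest weight is $\tilde O_{\mathbb P}((n/i)^{1/\alpha})$, uniformly in $i$. Lemma 4.1 and the min-max principle give
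$$
\hat\lambda_j=\tilde\Omega_{\mathbb P}\big(n^{-\beta}(i/n)^{1/\alpha}\big).
$$
This suffices for $j\ge cn/\log n$. For smaller $j$, with $c$ small, (2) gives $\hat\lambda_j\ge\lambda_j/4$.

*Upper bound.* Place at least $cn$ disjoint cubes of side $h$ inside $\mathcal X$. Divide each into $L^d$ subcubes, with $L$ from Lemma B.1(c). Let $X'$ be the first half of the sample, and call a cube *filled* if each of its subcubes meets $X'$.

Each cube is filled with probability at least $c$. To see this, split $X'$ into $L^d$ groups and ask each group to hit one assigned subcube. Moving one point changes the number of filled cubes by at most two. By the bounded differences inequality, at least $cn$ cubes are filled with probability tending to one. Condition on such an $X'$, and choose $x_Q\in X'\cap Q$ in each filled cube $Q$.

For $t\le1/2$, let $Z_t$ count the filled cubes for which $Q\cap B(x_Q,th)$ contains a point of the second half. These sets are disjoint and have mass at least $ct^d/n$. Their occupation indicators are negatively correlated, so $\mathbb EZ_t\ge cnt^d$ and $\operatorname{Var}Z_t\le\mathbb EZ_t$. Consider all $t\le1/2$ with $t^d=2^l\log n/n$, $l=0,1,\dots$. By Chebyshev's inequality and a union bound, $Z_t\ge cnt^d$ for all these $t$ with probability $1-O(1/\log n)$.

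Fix such a $t$, and pick one point of the second half in each occupied set. Let $v\in\mathbb R^n$ be supported on these $Z_t$ indices, and let $u$ be its minimum-norm interpolant. Then $u$ vanishes on $X'$. If $x_a$ is the point picked in $Q$, Lemma B.1(c) and scaling give
$$
v_a^2=|u(x_a)-u(x_Q)|^2\le Ct^{2\gamma}h^{2\nu}(\log n)\,|u|_{m,Q}^2 .
$$
Summing over the cubes gives $|v|^2\le Ct^{2\gamma}h^{2\nu}(\log n)\,v^\top K^{-1}v$. So $G$ has at least $Z_t$ eigenvalues that are at most $Cn^{-\beta}t^{2\gamma}\log n$.

Now choose $l$ with $i\le2^l<2i$. If the corresponding $t$ is at most $1/2$, then $Z_t\ge i$ and $t^{2\gamma}\le(2i\log n/n)^{1/\alpha}$, which proves the bound. Otherwise $i\ge cn/\log n$, and the bound $\hat\lambda_j\le Cj^{-\beta}$ of Lemma B.2 suffices. ∎

### A.2 The noise term

Put $w_j=(\hat\lambda_j+\lambda)^{-1}/S_1$. These weights are nondecreasing in $j$ and have mean one. Let $D=\sum_j(w_j-1)^2$, so that $S_2/S_1^2=1+D/n$.

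*Proof of Lemma 4.2.* (a) Let $\varphi_j=\hat\lambda_j/(\hat\lambda_j+\lambda)$, with mean $\bar\varphi$. By Lemma B.2, $\sum_j\varphi_j\le C\lambda^{-1/\beta}$. Hence $\bar\varphi=O(1/\log n)$ and $\lambda S_1=1-\bar\varphi=1-o(1)$.

Since $w_j-1=(\bar\varphi-\varphi_j)/(1-\bar\varphi)$, we have $D\asymp\sum_j(\varphi_j-\bar\varphi)^2\le C\lambda^{-1/\beta}$. By (2), $\varphi_j\ge c$ for $j\le\max(1,c\lambda^{-1/\beta})$. This gives the matching lower bound.

(b) The smallest $\lceil n/2\rceil$ eigenvalues contribute at least half of $S_p$. By Theorem 3.1, uniformly in $\lambda\le\lambda_0$,
$$
S_p=\tilde\Theta_{\mathbb P}\Big(n^{p\beta}\cdot\frac1n\sum_{i\le\lceil n/2\rceil}\big((i/n)^{1/\alpha}+\varepsilon\big)^{-p}\Big).
$$
Split the sum at $i=n\varepsilon^\alpha\ge1$. The normalized sum has order $\varepsilon^{\alpha-p}+\int_{\varepsilon^\alpha}^1u^{-p/\alpha}du$, which is $\varepsilon^{-(p-\alpha)_+}$ up to a factor $O(\log n)$. ∎

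### A.3 The signal term

Let $s>1$, so that $f\in\mathcal H$. Define
$$
F(\lambda)=\lambda\langle f,(T+\lambda)^{-1}f\rangle_{\mathcal H}=\sum_i\frac{a_i^2\lambda_i^{s-1}}{i}\cdot\frac{\lambda}{\lambda_i+\lambda}.
$$
Splitting the sum at $\lambda_i=\lambda$ shows that $F(\lambda)\asymp\lambda^{\tilde s-1}$ on $(0,1]$, with an extra factor $\log(e/\lambda)$ if $s=2$. Consequently,
$$
F(t\lambda)\le Ct^{(\tilde s-1)/2}F(\lambda)\qquad(0<t,\lambda\le1). \tag{4}
$$
The noiseless residual is $g_\lambda=f-\tilde f_\lambda=\lambda(T_X+\lambda)^{-1}f$. Put
$$
F_X(\lambda)=\langle f,g_\lambda\rangle_{\mathcal H}=\|g_\lambda\|_{\mathcal H}^2+\lambda^{-1}\|g_\lambda\|_n^2 . \tag{5}
$$
At $\lambda=0$, the residual $g_0$ is the projection of $f$ onto the functions vanishing on $X$, and $F_X(0)=\|g_0\|_{\mathcal H}^2$. By spectral calculus, $F_X'=U$, the function $U$ is nonincreasing, and $\lambda^2U$ is nondecreasing. On $\mathcal G$, we have $F/2\le F_X\le2F$ for all $\lambda\ge\lambda_0$.

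*Proof of Lemma 4.3.* (a) Work on $\mathcal G$. First, $\lambda U(\lambda)\le F_X(\lambda)\le2F(\lambda)$. By (4), there is a constant $a>1$ such that $F(a\lambda)\ge6F(\lambda)$ for $\lambda\le1/a$. For such $\lambda$,
$$
a\lambda U(\lambda)\ge F_X(a\lambda)-F_X(\lambda)\ge F(\lambda).
$$
The monotonicity of $\lambda^2U$ covers $1/a<\lambda\le1$. Thus $\lambda^2U\asymp\lambda F(\lambda)$.

(b) The lower bound follows from $U(\lambda)\ge U(\lambda_0)$. For the upper bound, first let $\lambda>0$. For $I\subset[n]$, put
$$
\mathcal L(I)=\mathbf f_I^\top(K_{II}+n\lambda)^{-1}\mathbf f_I=\min_{u\in\mathcal H}\Big\{\|u\|_{\mathcal H}^2+\frac1{n\lambda}\sum_{j\in I}(f-u)(x_j)^2\Big\}.
$$
This is nondecreasing in $I$. Let $R=(K+n\lambda)^{-1}$ and $\Delta_i=\mathcal L([n])-\mathcal L([n]\setminus\{i\})\ge0$. Block inversion gives $(R\mathbf f)_i^2=R_{ii}\Delta_i$, so
$$
U=n\sum_iR_{ii}\Delta_i .
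$$
Lemma 4.1 gives $nR_{ii}\le Cn^\beta W_i$, and Theorem 3.1 gives $n\|R\|=\tilde O_{\mathbb P}(n^\beta/\varepsilon)$. Since $W_i\ge1$ and $\varepsilon\ge n^{-1/\alpha}$,
$$
\min(W_i,1/\varepsilon)\le C\varepsilon^{-(1-\alpha)_+}W_i^{\alpha_n}.
$$
By Markov's inequality, it therefore suffices to prove
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_iW_i^{\alpha_n}\Delta_i\Big]\le C(\log n)^{q+\beta}F(\lambda_0) \tag{6}
$$
with $C$ independent of $\lambda\in(0,\lambda_0]$. Fatou's lemma then extends (6) to $\lambda=0$, where the matrix identities above remain valid.

Fix $i$ and a set $J$ as in (3), and let $I=[n]\setminus(J\cup\{i\})$. Define $T_I$, $g_I$ and $F_I$ like $T_X$, $g_\lambda$ and $F_X$, summing only over $I$ but keeping the factor $1/n$. The event
$$
\mathcal G_I=\{T_I+\lambda_0\succeq\tfrac14(T+\lambda_0)\}
$$
depends only on $(x_j)_{j\in I}$. By Lemma B.2, $T_X-T_I\preceq C(\log n)^{-1}(T+\lambda_0)$, so $\mathcal G\subset\mathcal G_I$. On $\mathcal G_I$,
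$$
F_I(\lambda)\le F_I(\lambda_0)\le4F(\lambda_0),\qquad \|g_I\|_{L^2}^2\le4\lambda_0F_I(\lambda),
$$
where the second inequality uses (5).

Fix a smooth compactly supported $\chi$ equal to $1$ on $[-2,2]^d$. For $z\in\mathbb Z^d$, put $\chi_z=\chi(\cdot/h-z)$ and
$$
\mathcal E_z=\|\chi_zg_I\|_{\mathcal H}^2+\frac1{n\lambda}\sum_{j\in I}(\chi_zg_I)(x_j)^2 .
$$
These numbers also depend only on $(x_j)_{j\in I}$. By Lemma B.1(b), on $\mathcal G_I$,
$$
\sum_z\mathcal E_z\le C\big(F_I(\lambda)+n^\beta\|g_I\|_{L^2}^2\big)\le C(\log n)^\beta F(\lambda_0). \tag{7}
$$

Suppose that $\prod_{j\in J}\Phi(x_j-x_i)\ne0$, and let $z=\lfloor x_i/h\rfloor$ coordinatewise. Then $\chi_z=1$ at every deleted point. The function $f-g_I$ minimizes the problem defining $\mathcal L(I)$. Adding $\chi_zg_I$ to it raises that objective by exactly $\mathcal E_z$, and the sum agrees with $f$ at every deleted point. Hence
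$$
\Delta_i\le\mathcal L([n])-\mathcal L(I)\le\mathcal E_z .
$$
Integrate first over $(x_j)_{j\in J}$, using (3). Then integrate over $x_i$, using (7) and the fact that each value of $z$ has probability at most $C/n$. This gives
$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\,\Delta_i\prod_{j\in J}\Phi(x_j-x_i)\Big]\le\Big(\frac{C\log n}n\Big)^{|J|}\,\frac{C(\log n)^\beta F(\lambda_0)}{n}.
$$
Summing over $J$ and $i$ proves (6). ∎

### A.4 The test error

Given $X$, write $b_j+\sigma\xi_j$ for the coordinates of $\mathbf y$ in an orthonormal eigenbasis of $G$. Here the $b_j$ are the coordinates of $\mathbf f$, and the $\xi_j$ are i.i.d. standard normal. If $u=\frac1nk(\cdot,X)v$ and $v$ has coordinates $v_j$ in this basis, then (2) gives, on $\mathcal G$,
$$
\|u\|_{L^2}^2\le\frac2n\sum_j\hat\lambda_j(\hat\lambda_j+\lambda_0)v_j^2 . \tag{8}
$$

*Proof of Lemma 4.4.* (a) The upper bound follows the monotonicity argument of LZL. With $\bar\lambda=\max(\lambda,\lambda_0)$, (2) and (5) give
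$$
\|g_\lambda\|_{L^2}^2\le2\bar\lambda F_X(\lambda)\le2\bar\lambda F_X(\bar\lambda)\le4\bar\lambda F(\bar\lambda).
$$

For the lower bound, put $r=(n\log n)^{-1/d}$ and $t_0=r^{2m}$. We first show that $F_X(0)\ge F(t_0)/9$ with probability tending to one. Give $\mathcal H$ the Hilbert norm $\|u\|_*^2=\|u\|_{\mathcal H}^2+t_0^{-1}\|u\|_{L^2}^2$, and let $v=t_0(T+t_0)^{-1}f$. Then $\langle f,u\rangle_{\mathcal H}=\langle v,u\rangle_*$ and $\|v\|_*^2=F(t_0)$.

Take a smooth, compactly supported partition of unity $\chi(\cdot/r-z)$, $z\in\mathbb Z^d$. Let $v'$ be the sum of $\chi(\cdot/r-z)v$ over those cutoffs whose support meets $X$. Each support meets $X$ with probability at most $Cnr^d$. So Lemma B.1(a,b) gives $\mathbb E\|v'\|_*^2\le CF(t_0)/\log n$, and $\|v'\|_*\le\|v\|_*/2$ with probability tending to one. Since $v-v'$ vanishes on $X$,
$$
\tfrac12F(t_0)\le\langle f,v-v'\rangle_{\mathcal H}=\langle g_0,v-v'\rangle_{\mathcal H}\le\tfrac32\sqrt{F_X(0)F(t_0)} ,
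$$
as claimed.

Thus $F_X(\lambda)\ge F(t)/9$, where $t=\lambda$ for $\lambda\ge\lambda_0$ and $t=t_0$ otherwise. By (4), $t'=ct$ satisfies $F(t')\le F_X(\lambda)/2$ for a small constant $c$. By the Cauchy–Schwarz inequality and (5),
$$
F_X(\lambda)^2\le F(t')\Big(\frac{\|g_\lambda\|_{L^2}^2}{t'}+\|g_\lambda\|_{\mathcal H}^2\Big)\le\frac{F_X(\lambda)}2\Big(\frac{\|g_\lambda\|_{L^2}^2}{t'}+F_X(\lambda)\Big).
$$
Hence $\|g_\lambda\|_{L^2}^2\ge t'F_X(\lambda)\ge ctF(t)$.

(b) By (8),
$$
\|\hat f_\lambda-\tilde f_\lambda\|_{L^2}^2\le\frac{2\sigma^2}n\sum_j\frac{\hat\lambda_j(\hat\lambda_j+\lambda_0)}{(\hat\lambda_j+\lambda)^2}\,\xi_j^2 .
$$
The fractions have mean at most $\bar\varphi\le C\lambda^{-1/\beta}/n$ if $\lambda\ge\lambda_0$, and at most $1+\lambda_0S_1$ in general. Now use Lemma 4.2(b), $\mathbb E\xi_j^2=1$ and $\mathbb P(\max_j\xi_j^2\le3\log n)\to1$. ∎

### A.5 The selected ridge

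*Proof of Theorem 3.4.* Put $Y_j=(b_j+\sigma\xi_j)^2$, so that $\mathrm{GCV}=\frac1n\sum_jw_j^2Y_j$. Let
$$
M(\lambda)=\overline{\mathrm{GCV}}-\sigma^2=\frac1n\sum_jw_j^2b_j^2+\frac{\sigma^2D}n,\qquad \lambda_*=\max\big(\lambda_0,(\sigma^2/n)^{\beta/(\tilde s\beta+1)}\big).
$$
By Lemma 4.2(a), $M\asymp\lambda^2U+\sigma^2\lambda^{-1/\beta}/n$ on $[\lambda_0,1]$, on the event $\mathcal G$.

*Step 1: bounds on the loss.* We claim that:

1. $M(\lambda_*)=\tilde O_{\mathbb P}(r_n)$.
2. Uniformly on $[\lambda_0,1]$, $\|\hat f_\lambda-f\|_{L^2}^2=\tilde O_{\mathbb P}(M(\lambda)+n^{-\tilde s\beta})$.
3. Uniformly on $[0,\lambda_0]$, $\|\hat f_\lambda-f\|_{L^2}^2=\tilde O_{\mathbb P}(\mathrm{GCV}(\lambda)+\sigma^2S_2/S_1^2+n^{-\tilde s\beta})$.

For $s>1$, these follow from Lemmas 4.2–4.4. The third uses $(1-\alpha)_+\le\min(\alpha,2-\alpha)_+$, which holds because $\alpha\ge1/2$.

Now let $s\le1$ and $\alpha\ge1$. Regard $T$ as an operator on $L^2$, and put $f_t=T(T+t)^{-1}f\in\mathcal H$. Then
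$$
\|f-f_t\|_{L^2}^2+t\|f_t\|_{\mathcal H}^2=\sum_i\frac{a_i^2\lambda_i^s}{i}\cdot\frac t{\lambda_i+t}\le Ct^s\log(e/t).
$$
For $t\in\{\lambda_0,\lambda_*\}$, the variational definition of KRR and Markov's inequality give
$$
t^2U(t)+t\|\tilde f_t\|_{\mathcal H}^2\le\|f-f_t\|_n^2+t\|f_t\|_{\mathcal H}^2=\tilde O_{\mathbb P}(t^s).
$$
This proves claim 1. For $\lambda\ge\lambda_0$ we have $\|\tilde f_\lambda\|_{\mathcal H}\le\|\tilde f_{\lambda_0}\|_{\mathcal H}$. Applying (2) to $\tilde f_\lambda-f_{\lambda_0}$ therefore yields
$$
\|\tilde f_\lambda-f\|_{L^2}^2\le C\lambda^2U(\lambda)+\tilde O_{\mathbb P}(\lambda_0^s).
$$
Together with Lemma 4.4(b), this proves claim 2. In particular, the loss at $\lambda_0$ is $\tilde O_{\mathbb P}(\sigma^2+n^{-s\beta})$. For $\lambda\le\lambda_0$, (8) gives
$$
\|\hat f_\lambda-\hat f_{\lambda_0}\|_{L^2}^2\le\frac{2\lambda_0^2}n\sum_j\frac{Y_j}{(\hat\lambda_j+\lambda)^2}=2(\lambda_0S_1)^2\,\mathrm{GCV}(\lambda).
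$$
Since $\alpha\ge1$, Lemma 4.2(b) gives $\lambda_0S_1=\tilde O_{\mathbb P}(1)$. Also $S_2/S_1^2\ge1$. This proves claim 3.

*Step 2: the score for $\lambda\ge\lambda_0$.* Put $\hat\sigma^2=\frac{\sigma^2}n\sum_j\xi_j^2$. Then
$$
\mathrm{GCV}-\hat\sigma^2-M=\frac{2\sigma}n\sum_jw_j^2b_j\xi_j+\frac{\sigma^2}n\sum_j(w_j^2-1)(\xi_j^2-1).
$$
Here $w_j\le2$. So the first term has conditional variance at most $16\sigma^2M/n$, and $\sum_j(w_j^2-1)^2\le9D$. By the Gaussian tail bound and Bernstein's inequality, the right side has absolute value at most $M/2+C\sigma^2x/n$ with conditional probability at least $1-4e^{-x}$.

Apply this with $x=C\log n$ on a grid of mesh $n^{-A}$. We have $|\partial_\lambda\log w_j|\le1/\lambda_0$ and $\frac1n\sum_j(b_j^2+\xi_j^2)=O_{\mathbb P}(1)$. So for large $A$, the error between grid points is at most $n^{-2\beta}\le r_n$ with probability tending to one. Since $\sigma^2/n\le r_n$, with probability tending to one,
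$$
|\mathrm{GCV}(\lambda)-\hat\sigma^2-M(\lambda)|\le\tfrac12M(\lambda)+Cr_n\log n\qquad\text{for all }\lambda\in[\lambda_0,1]. \tag{9}
$$
By claim 1, it follows that
$$
\mathrm{GCV}(\lambda_{\rm gcv})\le\mathrm{GCV}(\lambda_*)\le\hat\sigma^2+\tilde O_{\mathbb P}(r_n). \tag{10}
$$

*Step 3: the score for $\lambda\le\lambda_0$.* We show that, with probability tending to one, all such $\lambda$ satisfy
$$
\sigma^2S_2/S_1^2\le C(\log n)^7\,\mathrm{GCV}(\lambda),\qquad \mathrm{GCV}(\lambda)\ge\sigma^2(1+c/\log n). \tag{11}
$$
We may assume $\sigma>0$. Put $\eta=\log^{-2}n$ and $\ell=\lceil\log^6n\rceil$. A noncentral chi-square variable stochastically dominates a central one, and $\mathbb P(\chi^2_i<(1-\eta)i)\le e^{-i\eta^2/4}$. So, with probability tending to one,
$$
Y_n\ge\frac{\sigma^2}{\log n},\qquad\sum_{j>n-i}Y_j\ge(1-\eta)\sigma^2(i-\ell)_+\quad\text{for all }i\le n .
$$
The weights $w_j$ are nondecreasing in $j$. Summation by parts therefore gives, for every $\lambda$,
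$$
\mathrm{GCV}\ge(1-\eta)\frac{\sigma^2}n\sum_{j\le n-\ell}w_j^2,\qquad\text{and also}\qquad \mathrm{GCV}\ge\frac{\sigma^2w_n^2}{n\log n}. \tag{12}
$$
As $S_2/S_1^2=\frac1n\sum_jw_j^2$, this proves the first part of (11).

For the second part we may assume $\mathrm{GCV}\le2\sigma^2$, so that $w_n\le\sqrt{2n\log n}$. Since $S_1(\lambda)\ge S_1(\lambda_0)\ge1/(2\lambda_0)$, (2) gives $w_j\le2\lambda_0/\hat\lambda_j\le1/2$ for $j\le cn/\log n$. Using $w^2=2w-1+(w-1)^2$ and $\sum_jw_j=n$,
$$
\sum_{j\le n-\ell}w_j^2\ge n-2\ell w_n+\frac{cn}{\log n}.
$$
Inserting this in (12) proves the second part.

*Step 4: conclusion.* If $\lambda_{\rm gcv}\ge\lambda_0$, then (9) and (10) give $M(\lambda_{\rm gcv})=\tilde O_{\mathbb P}(r_n)$, and claim 2 applies.

Suppose instead that $\lambda_{\rm gcv}<\lambda_0$. With probability tending to one, $\hat\sigma^2\le(1+\eta)\sigma^2$. Then (10) and the second part of (11) force $\sigma^2\le r_n\log^An$ for some constant $A$. So $\mathrm{GCV}(\lambda_{\rm gcv})=\tilde O_{\mathbb P}(r_n)$ by (10). The first part of (11) and claim 3 finish the proof. ∎

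## B Auxiliary results

For integer $m$, let $|u|_{m,\Omega}^2=\sum_{|a|=m}\int_\Omega|\partial^au|^2$. Otherwise, let
$$
|u|_{m,\Omega}^2=\sum_{|a|=\lfloor m\rfloor}\iint_{\Omega\times\Omega}\frac{|\partial^au(x)-\partial^au(y)|^2}{|x-y|^{d+2(m-\lfloor m\rfloor)}}\,dx\,dy .
$$
For $0<r\le1$, put $\|u\|_{(r)}^2=|u|_{m,\mathbb R^d}^2+r^{-2m}\int_{\mathbb R^d}u^2$. Then $\|u(\cdot/r)\|_{(r)}^2=r^{-2\nu}\|u\|_{(1)}^2$.

Restriction to $\mathcal X$ satisfies $\|u\|_{\mathcal H}^2+r^{-2m}\|u\|_{L^2}^2\le C\|u\|_{(r)}^2$. The extension operator of Stein (1970, Chapter VI) is bounded on all Sobolev spaces of integer order, including $L^2$, and hence on $H^m$ by interpolation. So the extension of any $u\in\mathcal H$ satisfies the reverse inequality, uniformly in $r$. We use this extension whenever we localize a function in $\mathcal H$.

**Lemma B.1.** (a) If each point lies in the supports of at most $N$ of the functions $u_i$, then $\|\sum_iu_i\|_{(r)}^2\le2N\sum_i\|u_i\|_{(r)}^2$.

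(b) For $\chi\in C_c^\infty(\mathbb R^d)$, we have $\sum_{z\in\mathbb Z^d}\|\chi(\cdot/r-z)u\|_{(r)}^2\le C_\chi\|u\|_{(r)}^2$.

(c) Let $Q=[0,1]^d$. There is an integer $L$ with the following property. If $u\in H^m(Q)$ has a zero in each of the $L^d$ congruent subcubes of $Q$, then
$$
|u(x)-u(y)|^2\le Ct^{2\gamma}\log(e/t)\,|u|_{m,Q}^2\qquad\text{whenever }|x-y|\le t\le1 .
$$

*Proof.* (a) At most $2N$ terms are nonzero in each integrand. Apply the Cauchy–Schwarz inequality.

(b) Scale to $r=1$. For integer $m$ this is the Leibniz rule. The general case follows by interpolation of the linear map $u\mapsto(\chi(\cdot-z)u)_z$.

(c) Extend $u$ to $\mathbb R^d$ and use Fourier inversion. Since $\int\min(t^2|\xi|^2,4)(1+|\xi|)^{-2m}d\xi\le Ct^{2\gamma}\log(e/t)$, we get
$$
|u(x)-u(y)|^2\le Ct^{2\gamma}\log(e/t)\Big(|u|_{m,Q}^2+\int_Qu^2\Big).
$$
Apply this with $t=\sqrt d/L$ and with $y$ a zero in the subcube of $x$, and integrate over $x$. For large $L$ we obtain $\int_Qu^2\le|u|_{m,Q}^2$, and the claim follows. ∎

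**Lemma B.2.** For $u\in\mathcal H$, $x\in\mathcal X$ and $0<\lambda\le1$,
$$
u(x)^2\le C\lambda^{-1/\beta}\langle(T+\lambda)u,u\rangle_{\mathcal H}.
$$
Moreover, $\hat\lambda_j\le Cj^{-\beta}$ for every design and every $j$.

*Proof.* The Sobolev embedding and scaling give $u(x)^2\le Cr^{2\nu}\|u\|_{(r)}^2$. Taking $r^{2m}=\lambda$ proves the first claim. Equivalently, $\sum_i\frac{\lambda_i}{\lambda_i+\lambda}e_i(x)^2\le C\lambda^{-1/\beta}$.

With $\lambda=j^{-\beta}$, this gives $\sum_{i>j}\lambda_ie_i(x)^2\le Cj^{1-\beta}$. So $G$ is a matrix of rank at most $j$ plus a positive semidefinite matrix of trace at most $Cj^{1-\beta}$. Hence $\hat\lambda_{2j}\le Cj^{-\beta}$. Also $\hat\lambda_1\le\operatorname{tr}G\le C$. ∎

**Lemma B.3.** If $C_0$ is large enough, then $\mathbb P(\mathcal G)\to1$.

*Proof.* We use the following case of the operator Bernstein inequality (Minsker, 2017; see also Fischer and Steinwart, 2020). Let $v_i$ be i.i.d. in a separable Hilbert space, with $\|v_i\|^2\le B$. Suppose that $\Sigma=\mathbb E\,v_1\otimes v_1$ satisfies $1/2\le\|\Sigma\|\le1$. Then
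$$
\mathbb P\Big(\Big\|\frac1n\sum_iv_i\otimes v_i-\Sigma\Big\|>\frac12\Big)\le CBe^{-cn/B}.
$$
Take $v_i=(T+\lambda_0)^{-1/2}k(x_i,\cdot)$. By Lemma B.2, we may take $B=Cn/(C_0\log n)$. ∎
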